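\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\Gdim}{\mathtt{Gdim}}
\newcommand{\Err}{\mathtt{Err}}
\newcommand{\Rad}{\mathtt{Rad}}
\newcommand{\Ch}{\mathtt{Ch}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}

\title{The Bernoulli theorem at optimal scale,\\ and uniform convergence for every class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does a given class of functions need before all its empirical averages have error at most $\gamma$? For binary classes, the VC dimension answers this question class by class. For real-valued classes, Alon, Hanneke, Moran, and Waknine recently found the best bound in terms of the fat-shattering dimension, but only some classes attain it. Two-sided bounds for all classes come from the Bernoulli theorem of Bednorz and Lata{\l}a. They determine the error up to a constant factor, which can leave the sample complexity anywhere between one and infinity.

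We remove this factor. We prove that every bounded set in $\R^n$ of Rademacher width $b$ lies within $\ell_1$ distance $b$ of a set of Gaussian width $O(b)$. The Bernoulli theorem gives distance $Cb$, and the constant one is best possible. An extension to random subsamples yields a scale-sensitive Gaussian dimension that determines the sample complexity of every class, up to a factor $1\pm\eta$ in the error and a factor depending only on $\eta$ in the number of samples. It also shows that chaining at optimal scale captures the Rademacher complexity of every class under every distribution. The proof constructs the decomposition by online prediction with noisy feedback. It uses neither the Bernoulli theorem nor the majorizing measure theorem.
\end{abstract}

\section{Introduction}

Consider a class $\F$ of real-valued functions whose expectations we want to estimate from one sample.\footnote{Classes are nonempty, uniformly bounded, and satisfy the usual measurability conditions. The uniform bound does not enter our theorems. The letters $C,c$ denote positive universal constants, and logarithms are natural.} With $n$ independent points, the worst expected error of the empirical averages is
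\[
\Err_n(\F)=\sup_{\D}\ \E_{x_1,\dots,x_n\sim\D}\ \sup_{f\in\F}\Big|\frac1n\sum_{i=1}^nf(x_i)-\E_{\D}f\Big|.
\]
The \emph{sample complexity} $m(\gamma)$ is the least $n$ with $\Err_n(\F)\le\gamma$, or infinity if there is none. We would like to read $m(\gamma)$ off the geometry of $\F$.

For binary classes this can be done. If the VC dimension \cite{VC71} is $d\ge1$, then $m(\gamma)=\Theta(d/\gamma^2)$ for small $\gamma$. Both the upper and the lower bound hold for \emph{every} class.

\paragraph{Combinatorial dimensions.}
For real-valued classes, the fat-shattering dimensions $\fat_\gamma(\F)$ decide whether $m(\gamma)$ is finite for all $\gamma$ \cite{ABCH97}. Aiyer et al.\ \cite{Aiy26} identified the exact scale in this correspondence. Alon, Hanneke, Moran, and Waknine \cite{AHMW26} then proved that classes with values in $[-1,1]$ satisfy
\[
m(\gamma+\varepsilon)=O\big((\fat_\gamma(\F)+1)/\varepsilon^2\big),
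\]
and that for each value of the dimension some class needs this many samples.

Other classes need far fewer, and even the dimensions at all scales together do not determine $m(\gamma)$. A standard type of example shows this. On the domain $\prod_{j\le J}[16^j]$, let $\F_j$ consist of all $\{\pm4^{-j}\}$-valued functions of the $j$th coordinate. The union $\bigcup_j\F_j$ and the sum $\sum_j\F_j$ have the same fat-shattering dimensions up to constant factors. For large $n$, their errors have order $1/\sqrt n$ and $J/\sqrt n$, respectively.

\paragraph{The Bernoulli theorem.}
Bounds that are tight for every class come from the theory of random processes. For a bounded nonempty $T\subseteq\R^n$, define the Rademacher and Gaussian widths
\[
b(T)=\E\sup_{t\in T}\langle\sigma,t\rangle,\qquad g(T)=\E\sup_{t\in T}\langle\Gamma,t\rangle,
\]
where $\sigma$ is uniform in $\{\pm1\}^n$ and $\Gamma$ is a standard Gaussian vector. By Talagrand's majorizing measure theorem, $g(T)$ is comparable to the best chaining bound for $T$, and so is determined up to constants by Euclidean distances \cite{Tal21}.

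Call $G\subseteq\R^n$ an \emph{$\ell_1$ cover of $T$ at radius $r$} if each $t\in T$ has some $h\in G$ with $\sum_i|t_i-h_i|\le r$. (Our norms are not normalized.) Such a cover gives
\begin{equation}\label{eq:easy}
b(T)\le r+b(G)\le r+\sqrt{\pi/2}\,g(G).
\end{equation}
Talagrand's Bernoulli conjecture, proved by Bednorz and Lata{\l}a \cite{BL14}, is the converse: there is always a cover with $r\le Cb(T)$ and $g(G)\le Cb(T)$. New proofs were recently given by Liu and Zadik \cite{LZ26} and by Bednorz, Martynek, and Meller \cite{BMM26}.

The two constants play different roles in learning. The Gaussian term decays as the sample grows, so a constant in front of it costs a constant factor in the sample size. The radius need not decay, and a constant in front of it can cost everything. For example, the measurable functions from $[0,1]$ to $\{\pm\frac12\}$ have $m(1)=1$, while $m(\gamma)=\infty$ for all $\gamma<1$. This is why \cite{AHMW26} needed a chaining inequality whose leading coefficient is one. It is natural to ask whether the converse also holds with coefficient one.

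\paragraph{Our contribution.}
We show that it does.

\begin{framed}
\begin{theorem}[The Bernoulli theorem at optimal scale]\label{thm:bern}
Every bounded nonempty $T\subseteq\R^n$ has an $\ell_1$ cover $G$ at radius $b(T)$ with $g(G)\le C\,b(T)$.
\end{theorem}
\end{framed}

No smaller multiple of $b(T)$ works. The set $T=\{\pm e_1,\dots,\pm e_n\}$ has $b(T)=1$, and each of its covers at radius $1-\varepsilon$ has $g(G)\ge\varepsilon\,\E\|\Gamma\|_\infty$, which is unbounded in $n$.

To return to uniform convergence, let $S=(x_1,\dots,x_n)$ be a sequence of points, possibly with repetitions. Write $\bar f$ for the average of $f$ on $S$, and put $V_S=\{\pm(f(x_i)-\bar f)_{i\le n}:f\in\F\}$. The \emph{Gaussian dimension of $\F$ at scale $\gamma$} is
\[
\Gdim_\gamma(\F)=\sup_{n,\,S}\ \inf\Big\{\frac{g(G)^2}{n}:\ G\text{ is an $\ell_1$ cover of $V_S$ at radius }\frac\gamma2\,n\Big\}.
\]
Thus we may move each function by $\gamma/2$ on average, and we measure what is left by chaining. At $\gamma=0$ this is essentially the quantity in the work of Gin\'e and Zinn on uniform Donsker classes \cite{GZ91}.

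\begin{framed}
\begin{theorem}[The sample complexity of every class]\label{thm:class}
For every class $\F$, every $\gamma>0$, and every $\eta\in(0,1)$,
\[
\frac{c\,\eta^2}{\log(e/\eta)}\cdot\frac{\Gdim_{(1+\eta)\gamma}(\F)}{\gamma^2}
\ \le\ m(\gamma)\ \le\ 1+\frac{16}{\eta^2}\cdot\frac{\Gdim_{(1-\eta)\gamma}(\F)}{\gamma^2}.
\]
\end{theorem}
\end{framed}

This is a real-valued form of $m(\gamma)=\Theta(d/\gamma^2)$. It holds for each class, has no logarithmic loss in $\gamma$ or in the dimension, and uses scales arbitrarily close to $\gamma$. We have not determined the best dependence on $\eta$. In particular, the theorem does not identify the exact rate at which $\Err_n$ approaches a positive limit.

Section~\ref{sec:tech} states the general decomposition theorem and its further consequences. Section~\ref{sec:over} explains the construction, and Section~\ref{sec:proofs} contains the proofs.

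\section{Technical contributions}\label{sec:tech}

\subsection{Decomposing a set from a subsample}

We need to compare different sample sizes. Fix $\theta\in(0,1]$, and let $\xi_1,\dots,\xi_n$ be independent, each equal to $0$ with probability $1-\theta$ and to a uniform sign otherwise. Define
\[
b_\theta(T)=\frac1\theta\,\E\sup_{t\in T}\langle\xi,t\rangle .
\]
This is the Rademacher width on a random $\theta$-fraction of the coordinates, rescaled to the full sample.

\begin{theorem}[Decomposition from a subsample]\label{thm:main}
Let $T\subseteq\R^n$ be bounded and nonempty, let $\theta\in(0,1]$, and let $\eta\in[0,1]$. Then $T$ has an $\ell_1$ cover $G$ at radius $(1+\eta)\,b_\theta(T)$ with
\[
g(G)\le C\sqrt{\theta\log\frac{e}{\max\{\eta,\theta\}}}\ \,b_\theta(T).
\]
\end{theorem}

Theorem~\ref{thm:bern} is the case $\theta=1$, $\eta=0$. The closest earlier result is the theorem of Bednorz and Martynek on selector processes \cite{BM22}; see also \cite[Chapter~11]{Tal21}. For symmetric $T$, it gives radius $Cb_\theta(T)$ and Gaussian width $C\sqrt\theta\,b_\theta(T)$. The factor $\sqrt\theta$ is already needed for $T=\{\pm(1,\dots,1)\}$. We do not know whether the logarithm is needed at our radius.

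\subsection{Chaining at optimal scale is always tight}

Let $\Ch(T)$ be the infimum of the right-hand side of \eqref{eq:easy} over all covers. It is the best bound obtainable by paying for a cover with coefficient one and chaining over the cover, which is the approach of \cite{AHMW26}. For a class $\F$ and a distribution $\D$, write $\F|_S=\{(f(x_i))_{i\le n}:f\in\F\}$ and
\[
\Rad_n=\frac1n\,\E_{S\sim\D^n}\,b(\F|_S),\qquad \Ch_n=\frac1n\,\E_{S\sim\D^n}\,\Ch(\F|_S).
\]

\begin{corollary}\label{cor:chain}
For every class, every distribution, every integer $m\ge1$, and every $\eta\in(0,1)$,
\[
\Rad_n\le\Ch_n\le(1+\eta)\Rad_m\qquad\text{whenever}\quad n\ge C\Big(m+\frac1\eta\Big)\frac{\log(e/\eta)}{\eta^2}.
\]
\end{corollary}

So any true bound on a Rademacher complexity can be proved by this method, to within a factor $1+\eta$, at the price of a constant factor in the sample size.

\subsection{Reversing symmetrization}

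Symmetrization bounds the estimation error by twice a Rademacher complexity, and the standard reverse inequality loses a constant factor. The following lemma avoids this loss by using the freedom to change the distribution.

\begin{lemma}\label{lem:sym}
Let $S$ have length $n$, let $\theta\in(0,1]$, and put $k=\theta n$. For every integer $m\ge1$,
\[
b_\theta(V_S)\le\frac n2\Big(1+\frac1{\sqrt k}+\frac{4m}k\Big)\Err_m(\F).
\]
\end{lemma}

\subsection{Dependent multipliers and spread sets}

A random vector $Y$ is \emph{$\tau$-subgaussian} if $\E e^{\langle a,Y\rangle}\le e^{\tau^2\|a\|_2^2/2}$ for all $a\in\R^n$. Talagrand's comparison theorem \cite{Tal21} states that then $\E\sup_{h\in G}\langle Y,h\rangle\le C\tau g(G)$ for every bounded $G$. Applying it to the cover in Theorem~\ref{thm:bern} gives a contraction principle for dependent multipliers, with a constant tending to one.

\begin{corollary}\label{cor:comp}
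If $Y\in[-1,1]^n$ is $\tau$-subgaussian, then $\E\sup_{t\in T}\langle Y,t\rangle\le(1+C\tau)\,b(T)$ for every bounded nonempty $T\subseteq\R^n$.
\end{corollary}

The constant one also has combinatorial content. A random set $A\subseteq[n]$ is \emph{$\kappa$-spread} if $\Pb[B\subseteq A]\le\kappa^{-|B|}$ for every $B\subseteq[n]$.

\begin{corollary}\label{cor:spread}
Let $A$ be $\kappa$-spread, where $\kappa\ge2$, and let each possible value of $A$ carry a probability vector $w_A$ supported on it. A uniformly random $U\subseteq[n]$ satisfies
\[
\E\max_A w_A(U)\ge1-C/\sqrt{\log\kappa}.
\]
\end{corollary}

That a random set nearly contains a member of a spread family is the phenomenon behind the improved sunflower lemma \cite{ALWZ21}, and better quantitative bounds are known \cite{Pha25}. We include the corollary to show that this phenomenon follows from the Bernoulli theorem once its constant is one. With an unspecified constant, the same argument gives only $\frac12+c$.

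\section{Proof Overview}\label{sec:over}

The main task is Theorem~\ref{thm:main}. Take $\theta=1$ and $\eta=0$ for this discussion. Imagine a teacher who knows $t\in T$ and a learner who knows only $T$. They interact at scales $s_1>s_2>\cdots$, each half of the previous one. The representative of $t$ is the learner's expected estimate plus a correction. We need its $\ell_1$ error to be at most $b(T)$. We also need the teacher to reveal little information, since this bounds the Gaussian width of the set of representatives.

\paragraph{Locating the coordinates.}
At scale $s_j$, the learner sees $t$ through Cauchy noise. An argument of Liu and Zadik \cite{LZ26} bounds the estimation errors, summed over all scales, by $O(b(T))$. We turn the estimates into nested boxes $B_0\supseteq B_1\supseteq\cdots$ with sides of order $s_j$. The number $N_j$ of coordinates in which $t$ lies outside $B_j$ satisfies $\sum_js_j\E N_j=O(b(T))$. This stage loses constants, so we never use it to bound the main $\ell_1$ error.

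\paragraph{Obtaining the constant one.}
We shrink each box to the next by moving one facet at a time. Each move cuts off a piece of one coordinate, as in the chopping maps of \cite{BL14,Tal21}. The learner predicts the part of $t$ in this piece, and the teacher says whether the prediction was too high or too low. The learner uses the classical minimax forecaster, whose potential is a conditional Rademacher width \cite[Chapter~8]{CL06}, \cite{RSS12}. A rearrangement inequality shows that one potential, initially equal to $b(T)$, pays for all pieces at all scales. This remains true although the boxes depend on $t$.

\paragraph{Hiding information.}
Truthful answers reveal too much. They can identify the coordinates that have left the box, at a cost of $\log n$ each. So when a piece contains nothing of $t$ and its prediction is small, we discard the prediction and the teacher answers at random. The answer is biased toward the truth, which keeps the sum of the discarded predictions under control. The information revealed at scale $s_j$ then has no logarithmic factor.

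\paragraph{Correcting the small predictions.}
The learner cannot tell which small predictions were discarded. Dropping all of them would cost a factor slightly larger than one in the radius. Instead, we add the retained ones to the representative as a separate correction. The correction is never fed back to the learner, so it does not affect later predictions. Its Gaussian width is bounded directly, using the fact that the learner knows the magnitudes of all candidate terms.

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:est}--\ref{sec:width} we fix $T,\theta,\eta$ as in Theorem~\ref{thm:main} and write
\[
\beta=b_\theta(T),\qquad\rho=\max\{\eta,\theta\}/144,\qquad\Lambda=\log(4/\rho).
\]
The theorem is trivial for a singleton, so we assume that $T$ has at least two points. Then $\beta>0$. Let $R$ be the Euclidean diameter of $T$. Put $s_0=\max\{R,R^2/\beta\}$ and $s_j=2^{-j}s_0$, and choose $J\ge1$ with $3ns_J\le\sqrt\theta\,\beta$. Sums over $j$ run from $1$ to $J$ unless stated otherwise.

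\subsection{Estimation at all scales}\label{sec:est}

An \emph{observation of $t$ at scale $s$} consists of a random set $I\subseteq[n]$, containing each index independently with probability $\theta$, and the values $t_i+sZ_i$ for $i\in I$. Here the $Z_i$ are independent with the Cauchy density $1/(\pi(1+z^2))$. The next lemma adapts the leave-one-out area argument of \cite{LZ26} to subsamples.

\begin{lemma}\label{lem:area}
There is a randomized rule, depending only on $T$, that maps an observation to a vector in $\R^n$ and has the following property. If $t\in T$ and $a_j$ is its output on an observation of $t$ at scale $s_j$, then
\[
D_j(t):=\E\sum_{i=1}^n\log\Big(1+\frac{(a_{j,i}-t_i)^2}{s_j^2}\Big)\qquad\text{satisfies}\qquad\sum_js_jD_j(t)\le2\pi\beta.
\]
\end{lemma}

\begin{proof}
Let $K$ be the closed convex hull of $T$. For $y\in\R^I$, put $\Delta_I(y)=\min_{v\in K}\sum_{i\in I}|y_i-v_i|$. This function is convex. As a function of one coordinate $y_i$, it is $1$-Lipschitz and differs from $|y_i|$ by a bounded amount. Its right derivative therefore increases from $-1$ to $1$, and can be written as
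\[
\partial_i\Delta_I(y)=\int\sign(y_i-a)\,d\mu_i(a),
\]
where $\sign(0)=1$ and $\mu_i$ is a probability measure determined by $i$, $I\setminus\{i\}$, and $y_{I\setminus\{i\}}$. Using $\Delta_{I\cup\{i\}}$, this defines $\mu_i$ also when $i\notin I$. The rule draws the $i$th coordinate of its output from $\mu_i$. This coordinate is independent of $Z_i$ and of the event $i\in I$.

Fix $t\in T$, and let $\psi(s)=\sum_{i\in I}s|Z_i|-\Delta_I(t+sZ)$. Taking $v=t$ shows that $\psi(s)\ge0$. The inequality $|t_i+sZ_i-v_i|\ge\sign(Z_i)(t_i+sZ_i-v_i)$ gives
\[
\psi(s)\le\max_{v\in K}\sum_{i\in I}\sign(Z_i)(v_i-t_i).
\]
Hence $0\le\E\psi(s)\le\theta\beta$. Almost surely $\Delta_I$ is differentiable at $t+sZ$, and then convexity gives
\[
\psi(s)-\psi(s/2)\ge\frac s2\sum_{i\in I}\big(|Z_i|-Z_i\,\partial_i\Delta_I(t+sZ)\big).
\]
For $x=(a-t_i)/s$, the quantity $|Z_i|-Z_i\sign(Z_i-x)$ equals $2|Z_i|$ when $Z_i$ lies between $0$ and $x$, and vanishes otherwise. Its mean over $Z_i$ is $\frac1\pi\log(1+x^2)$. Therefore
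\[
\E\psi(s_j)-\E\psi(s_{j+1})\ge\frac{\theta s_j}{2\pi}D_j(t).
\]
Summing over $j$ proves the lemma.
\end{proof}

Fix $a_0\in T$ and define $D_0(t)$ by the same formula. Then $s_0D_0(t)\le R^2/s_0\le\beta$, so
\begin{equation}\label{eq:D}
\sum_{j=0}^Js_jD_j(t)\le8\beta.
\end{equation}
Set $c_0=a_0$. For $j\ge1$, let $c_{j,i}$ be the point of $[c_{j-1,i}-3s_j,\,c_{j-1,i}+3s_j]$ closest to $a_{j,i}$. The boxes $B_j=c_j+[-3s_j,3s_j]^n$ satisfy $B_j\subseteq B_{j-1}$ and $T\subseteq B_0$. Let
\[
N_j=|\{i:|t_i-c_{j,i}|>3s_j\}|.
\]

\begin{lemma}\label{lem:box}
For every $t\in T$,
\[
\sum_js_j\,\E N_j\le24\beta\qquad\text{and}\qquad\sum_j\frac{\E\|c_j-c_{j-1}\|_2^2}{s_j}\le C\beta.
\]
\end{lemma}

\begin{proof}
Consider one coordinate and omit its index. Put $\ell_j=\log(1+(a_j-t)^2/s_j^2)$. Let $\tau$ be the first $j$ with $|a_j-t|>s_j$, or infinity if there is none. Note that $\tau\ge1$.

For $1\le j<\tau$ we have $|a_j-a_{j-1}|\le3s_j$, so $c_j=a_j$ by induction. Such a level contributes nothing to $N_j$. Since $x\log2\le\log(1+x)$ on $[0,1]$, it also satisfies
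\[
(c_j-c_{j-1})^2/s_j\le C(s_j\ell_j+s_{j-1}\ell_{j-1}).
\]
If $\tau$ is finite, the levels $j\ge\tau$ contribute at most $\sum_{j\ge\tau}s_j\le2s_\tau\le3s_\tau\ell_\tau$ to the first sum. They contribute at most $27s_\tau\ell_\tau$ to the second, because $|c_j-c_{j-1}|\le3s_j$. Sum over the coordinates, take expectations, and apply \eqref{eq:D}.
\end{proof}

\subsection{The forecaster}\label{sec:fore}

For an axis-parallel box $B$, let $\pi_B$ be the Euclidean nearest-point map onto $B$. It clips each coordinate to the corresponding interval. A \emph{cut} replaces $B$ by a box $B'$ obtained by moving one facet inward. If $\nu=\pm e_i$ is the outer normal of this facet, then
\begin{equation}\label{eq:cut}
\pi_B(v)=\pi_{B'}(v)+u(v)\,\nu,
\end{equation}
where $u(v)$ lies between zero and the distance moved, and $u(v)>0$ only if $v_i$ is beyond the new facet. For a bounded function $q:T\to\R$, define the potential
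\[
\Phi(q,B)=\E_\xi\sup_{v\in T}\big[q(v)+\langle\xi,\pi_B(v)\rangle\big].
\]
We have $\Phi(0,B_0)=\theta\beta$, and $\Phi(q,B)\ge q(t)$ for all $t\in T$.

\begin{lemma}\label{lem:split}
For every cut and every $q$,
\[
(1-\theta)\Phi(q,B')+\frac\theta2\Phi(q+u,B')+\frac\theta2\Phi(q-u,B')\le\Phi(q,B).
\]
\end{lemma}

\begin{proof}
Let $\phi(v)$ and $\chi(v)$ be the $i$th coordinates of $\pi_{B'}(v)$ and $u(v)\nu$. Both are nondecreasing functions of $v_i$. Condition on the $\xi_l$ with $l\ne i$, absorb their terms into $q$, and put
\[
F(x,y)=\sup_{v\in T}[q(v)+x\phi(v)+y\chi(v)].
\]
We claim that $F(x,y)+F(y,x)\le F(x,x)+F(y,y)$. Assume $x\ge y$, and take $v$ in the first supremum and $v'$ in the second. If $v_i\ge v_i'$, exchanging the coefficients of $\chi(v)$ and $\chi(v')$ does not decrease the sum. If $v_i<v_i'$, the same holds for the coefficients of $\phi(v)$ and $\phi(v')$. Either exchange gives a sum that is at most $F(x,x)+F(y,y)$.

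Hence $\E F(\xi_i,\xi_i')\le\E F(\xi_i,\xi_i)$, where $\xi_i'$ is an independent copy of $\xi_i$. Since $\chi=\pm u$ and $\xi_i'$ is symmetric, this is the stated inequality.
\end{proof}

\paragraph{The process.}
Fix $t\in T$ and start with $q=0$. At level $j=1,\dots,J$, draw a fresh observation of $t$ at scale $s_j$, and compute $a_j$, $c_j$, and $B_j$. Then pass from $B_{j-1}$ to $B_j$ by $2n$ cuts, one per facet, in a fixed order. Each facet moves by at most $L_j:=6s_j$. At a cut from $B$ to $B'$, do the following.

\begin{enumerate}
\item Compute the prediction $p=\frac12[\Phi(q+u,B')-\Phi(q-u,B')]\in[0,L_j]$.
\item Call the cut \emph{large} if $p\ge\rho L_j$, \emph{small} if $p<\rho L_j$ and $u(t)>0$, and \emph{idle} if $p<\rho L_j$ and $u(t)=0$.
\item Choose a label $y\in\{\pm1\}$. For an idle cut, let $y=1$ with probability $1/4$. For any other cut, let $y=1$ exactly when $u(t)>p$.
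\item Draw an independent $\delta\in\{0,1\}$ of mean $\theta$, and replace $q$ by $q+\delta y\,u$.
\end{enumerate}

The \emph{transcript} records the observations, the vectors $a_j$, and the products $\delta y$. It determines all boxes, all functions $q$, all predictions, and which cuts are large, with no further knowledge of $t$. Write $\Pb_t$ and $\E_t$ for probability and expectation in this process. Let $M_j$ be the sum of all predictions at level $j$. At that level, at most $N_j$ cuts have $u(t)>0$.

\begin{lemma}\label{lem:err}
For every $t\in T$,
\[
\E_t\sum_{\text{non-idle cuts}}|u(t)-p|\le\beta\qquad\text{and}\qquad\sum_j\E_tM_j\le C\beta.
\]
\end{lemma}

\begin{proof}
Let $H=\Phi(q,B)-q(t)$, where $B$ is the current box. It is nonnegative and starts at $\theta\beta$. For $y=\pm1$,
\[
\Phi(q+yu,B')=\tfrac12\big[\Phi(q+u,B')+\Phi(q-u,B')\big]+yp.
\]
So by Lemma~\ref{lem:split}, given the past and $y$, the expected value of $H$ after a cut is at most $H-\theta y(u(t)-p)$. Summing over all cuts gives $\E_t\sum y(u(t)-p)\le\beta$. A non-idle cut contributes $|u(t)-p|$, and an idle cut contributes $p/2$ in conditional expectation. Thus
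\[
\E_t\sum_{\text{non-idle}}|u(t)-p|+\frac12\,\E_t\sum_{\text{idle}}p\le\beta.
\]
This proves the first claim. It also shows that the predictions at cuts with $u(t)=0$ have expected sum at most $2\beta$. The others have expected sum at most $\sum_jL_j\E_tN_j\le144\beta$, by Lemma~\ref{lem:box}.
\end{proof}

\subsection{Information and Gaussian width}\label{sec:width}

Define a reference law $\Qb$ on transcripts by making two changes to the process. First, at level $j$, observe $a_{j-1}$ instead of $t$. Second, let $y=1$ with probability $p/(2L_j)$ at a large cut, and with probability $1/4$ at every other cut. The law $\Qb$ does not depend on $t$. Let $I_j(t)$ be the relative entropy of $\Pb_t$ with respect to $\Qb$ on the first $j$ levels of the transcript.

\begin{lemma}\label{lem:info}
For every $t\in T$, we have $\sum_js_jI_j(t)\le C\theta\Lambda\beta$.
\end{lemma}

\begin{proof}
We use the chain rule for relative entropy. For a Cauchy variable $Z$ and real $x$, the Poisson formula in the upper half-plane gives $\E\log|Z+x+\mathrm i|=\log|x+2\mathrm i|$. So the relative entropy between $Z$ and $Z+x$ is $\log(1+x^2/4)$. Since $2s_j=s_{j-1}$, the observation at level $j$ contributes $\theta D_{j-1}(t)$. Drawing $a_j$ from the observation contributes nothing.

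A cut contributes $\theta$ times the relative entropy of its label, which we bound in each case.
\begin{itemize}
\item At an idle cut it is $0$, and at a small cut it is at most $\log4$.
\item At a large cut with $y=1$, we have $u(t)>0$, and it is $\log(2L_j/p)\le\Lambda$.
\item At a large cut with $y=-1$, it is $-\log(1-p/(2L_j))\le p/L_j$.
\end{itemize}
Consequently,
\[
I_j(t)\le\theta\sum_{l=1}^j\Big(D_{l-1}(t)+\Lambda\,\E_tN_l+\frac{\E_tM_l}{L_l}\Big).
\]
Multiply by $s_j$ and sum, using $\sum_{j\ge l}s_j\le2s_l$. The result follows from \eqref{eq:D} and Lemmas~\ref{lem:box} and~\ref{lem:err}.
\end{proof}

We pass from information to width by a change of measure, as in PAC-Bayesian chaining \cite{AB07}. Suppose that $\varphi$ is a function of $\Gamma$ and of the first $j$ levels of the transcript, and that $\E_\Gamma e^{\varphi}\le1$ for every transcript. The Gibbs variational inequality gives, for every value of $\Gamma$,
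\begin{equation}\label{eq:gibbs}
\E_t\varphi\le I_j(t)+A(\Gamma)\quad\text{for all }t\in T,\qquad\text{where }A(\Gamma)=\log\E_{\Qb}e^{\varphi}.
\end{equation}
The function $A$ does not depend on $t$, and $\E_\Gamma A\le0$ by Jensen's inequality.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:bern}]
Define
\[
W_j=c_j-c_{j-1}+\sum_{\substack{\text{large cuts}\\\text{at level }j}}p\,\nu,\qquad
U_j=\sum_{\substack{\text{small cuts}\\\text{at level }j}}p\,\nu,\qquad
X=\pi_{B_J}(t)-c_J.
\]
Since $t=\pi_{B_0}(t)$ and idle cuts have $u(t)=0$, repeated use of \eqref{eq:cut} gives
\[
t=c_0+X+\sum_jW_j+\sum_jU_j+\sum_{\text{non-idle cuts}}(u(t)-p)\,\nu.
\]
Put $h_t=c_0+\E_t[X+\sum_jW_j]$ and $r_t=\E_t\sum_jU_j$. By Lemmas~\ref{lem:err} and~\ref{lem:box},
\begin{equation}\label{eq:radius}
\|t-h_t-r_t\|_1\le\beta,\qquad\|r_t\|_1\le\rho\sum_jL_j\E_tN_j\le144\rho\beta.
\end{equation}

\emph{The width of the estimates.}
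The vector $W_j$ is a function of the first $j$ levels of the transcript. Put $\alpha=\sqrt{\theta\Lambda}$, and apply \eqref{eq:gibbs} to
\[
\varphi=\frac{\alpha}{s_j}\langle\Gamma,W_j\rangle-\frac{\alpha^2}{2s_j^2}\|W_j\|_2^2.
\]
We obtain functions $A_j$ of nonpositive mean such that, for all $t$,
\[
\langle\Gamma,\E_tW_j\rangle\le\frac{s_j}\alpha\big(I_j(t)+A_j(\Gamma)\big)+\frac\alpha{2s_j}\E_t\|W_j\|_2^2.
\]
The two cuts in a coordinate have opposite normals, so $\|W_j\|_2^2\le2\|c_j-c_{j-1}\|_2^2+2L_jM_j$. Lemmas~\ref{lem:box} and~\ref{lem:err} then give $\sum_j\E_t\|W_j\|_2^2/s_j\le C\beta$. Also $\|X\|_\infty\le3s_J$. Together with Lemma~\ref{lem:info}, these bounds yield
\[
\sup_{t\in T}\langle\Gamma,h_t\rangle\le\langle\Gamma,c_0\rangle+3s_J\|\Gamma\|_1+C\alpha\beta+\frac1\alpha\sum_js_jA_j(\Gamma).
\]
Taking expectations and using the choice of $J$,
\begin{equation}\label{eq:h}
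g(\{h_t:t\in T\})\le C\sqrt{\theta\Lambda}\,\beta.
\end{equation}

\emph{The width of the corrections.}
A small cut at level $j$ in coordinate $i$ satisfies
\[
p|\Gamma_i|\le\sqrt{\rho L_jp}\,|\Gamma_i|\le\tfrac12\sqrt\rho\,(L_j+p\,\Gamma_i^2).
\]
Let $Q_j$ be the sum of $p\,\Gamma_i^2$ over \emph{all} cuts at level $j$, where $i$ is the coordinate of the cut. Then
\[
\langle\Gamma,U_j\rangle\le\tfrac12\sqrt\rho\,(L_jN_j+Q_j).
\]
Unlike $U_j$, the quantity $Q_j$ is determined by $\Gamma$ and the first $j$ levels of the transcript. In $Q_j/(8L_j)$, each $\Gamma_i^2$ has a coefficient $x\in[0,\frac14]$, and for such $x$ we have $\E e^{x\Gamma_i^2}=(1-2x)^{-1/2}\le e^{2x}$. So \eqref{eq:gibbs} applies to $\varphi=(Q_j-2M_j)/(8L_j)$. It gives functions $A_j'$ of nonpositive mean such that, for all $t$,
\[
\E_tQ_j\le2\,\E_tM_j+8L_j\big(I_j(t)+A_j'(\Gamma)\big).
\]
Sum over $j$ and use Lemmas~\ref{lem:box}, \ref{lem:err}, and~\ref{lem:info}. Taking the supremum over $t$ and then the expectation, we get
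\begin{equation}\label{eq:r}
g(\{r_t:t\in T\})\le C\sqrt\rho\,(1+\theta\Lambda)\,\beta.
\end{equation}

\emph{The cover.}
If $\eta\ge\theta$, take $G=\{h_t:t\in T\}$. By \eqref{eq:radius}, it covers $T$ at radius $(1+144\rho)\beta=(1+\eta)\beta$, and \eqref{eq:h} bounds its width. If $\eta<\theta$, take $G=\{h_t+r_t:t\in T\}$, which covers $T$ at radius $\beta$. In this case $\rho\le\theta$ and $\theta\Lambda=\theta\log(576/\theta)\le C$, so \eqref{eq:h} and \eqref{eq:r} give $g(G)\le C\sqrt{\theta\Lambda}\,\beta$. This proves Theorem~\ref{thm:main}, and hence Theorem~\ref{thm:bern}.
\end{proof}

\subsection{Chaining and spread sets}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
The first inequality is \eqref{eq:easy}. For the second, let $k=2m+1/\eta$ and $\theta=k/n$. Apply Theorem~\ref{thm:main} with no slack in the radius. By the assumption on $n$,
\[
\Ch(\F|_S)\le\big(1+C\sqrt{\theta\log(e/\theta)}\big)\,b_\theta(\F|_S)\le(1+\eta/3)\,b_\theta(\F|_S).
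\]
Let $K$ be the number of nonzero $\xi_i$, so that $\E\,b_\theta(\F|_S)=\theta^{-1}\E[K\,\Rad_K]$. By Jensen's inequality, $\Rad_l$ is nonincreasing in $l$ and $l\,\Rad_l$ is nondecreasing. Hence $K\,\Rad_K\le(K+(m-K)_+)\Rad_m$. Moreover,
\[
\E(m-K)_+\le\frac{\E(k-K)^2}{4(k-m)}\le\frac12.
\]
It follows that $\Ch_n\le(1+\eta/3)(1+1/(2k))\Rad_m\le(1+\eta)\Rad_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
Let $T$ be the set of all vectors $w_A$. Then $b(T)=2\,\E\max_Aw_A(U)-1\le1$. Theorem~\ref{thm:bern} gives vectors $h_A$ with $\|w_A-h_A\|_1\le b(T)$, forming a set $G$ with $g(G)\le C$. In particular, $\|h_A\|_1\le2$. Let $G^*$ be the closure of $G$ under sign changes of coordinates. By symmetrization and the Sudakov--Fernique inequality,
\[
g(G^*)=\E\sup_{h\in G}\sum_i|h_i||\Gamma_i|\le2+2\,\E\sup_{h\in G}\sum_i|h_i|\Gamma_i\le2+2g(G)\le C.
\]
Let $Y_i=\sigma_i\one_{\{i\in A\}}$, with $\sigma$ independent of $A$. Expanding the product and using spreadness gives
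\[
\E e^{\langle a,Y\rangle}=\E\prod_{i\in A}\big(1+(\cosh a_i-1)\big)\le\prod_i\Big(1+\frac{\cosh a_i-1}\kappa\Big).
\]
The logarithm of the $i$th factor is at most $|a_i|$, and it is at most $a_i^2/\sqrt\kappa$ when $|a_i|\le\frac12\log\kappa$. It is therefore always at most $2a_i^2/\log\kappa$, so $Y$ is $(2/\sqrt{\log\kappa})$-subgaussian. Finally,
\[
1=w_A(A)\le b(T)+\sum_{i\in A}|h_{A,i}|\le b(T)+\sup_{h\in G^*}\langle Y,h\rangle.
\]
Taking expectations and applying Talagrand's comparison theorem gives $b(T)\ge1-C/\sqrt{\log\kappa}$.
\end{proof}

\subsection{The sample complexity of every class}

Write $\Err_l=\Err_l(\F)$. By Jensen's inequality, $\Err_l$ is nonincreasing in $l$ and $l\,\Err_l$ is nondecreasing.

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
For $v\in V_S$ and $A\subseteq[n]$, let $v(A)$ and $\bar v(A)$ be the sum and the average of $v$ on $A$. We use Hoeffding's comparison: a continuous convex function of the sum of a sample of vectors has no larger expectation without replacement than with replacement \cite{Hoe63}, \cite[Proposition~A.1.9]{VW96}. It shows that a uniformly random $l$-subset $A$ of a fixed set $B\subseteq[n]$ satisfies
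\begin{equation}\label{eq:hoeff}
\E\sup_{v\in V_S}\big(\bar v(A)-\bar v(B)\big)\le\Err_l.
\end{equation}
Since $\bar v([n])=0$, a uniformly random $l$-subset $A$ of $[n]$ satisfies
\begin{equation}\label{eq:sum}
\E\sup_{v\in V_S}|v(A)|\le l\,\Err_l\le\max\{l,m\}\,\Err_m.
\end{equation}

Let $A^\pm=\{i:\xi_i=\pm1\}$, and condition on their sizes $K^\pm$. As $V_S=-V_S$, we may assume $K^+\le K^-$. We claim that the conditional expectation of $\sup_v(v(A^+)-v(A^-))$ is at most $(K^-+2m)\Err_m$. If $K^+<m$, this follows from \eqref{eq:sum}. Otherwise, write
\[
v(A^+)-v(A^-)=K^+\big(\bar v(A^+)-\bar v(A^-)\big)-(K^--K^+)\,\bar v(A^-).
\]
By \eqref{eq:sum}, the last term contributes at most $(K^--K^+)\Err_m$. In the first term, Jensen's inequality allows us to replace $A^+$ by a random $m$-subset $A$ of it. Put $B=A\cup A^-$. Given $B$, the set $A$ is a uniformly random $m$-subset of $B$, and
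\[
\bar v(A)-\bar v(A^-)=\Big(1+\frac m{K^-}\Big)\big(\bar v(A)-\bar v(B)\big).
\]
By \eqref{eq:hoeff}, the first term contributes at most $(K^++m)\Err_m$. This proves the claim.

Finally, $\E\max\{K^+,K^-\}=\frac12(k+\E|\sum_i\xi_i|)\le\frac12(k+\sqrt k)$. Averaging the claim and dividing by $\theta=k/n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Upper bound.}
Let $\gamma'=(1-\eta)\gamma$ and $d=\Gdim_{\gamma'}(\F)$. By symmetrization with a second sample,
\[
\Err_n\le\sup_{S}\ \frac1n\,\E\sup_{v\in V_S}\sum_{i=1}^n\sigma_i(v_i-v_{n+i}),
\]
where $S$ ranges over sequences of length $2n$. If $G$ covers $V_S$ at radius $\gamma'n$, the expectation is at most $\gamma'n+2b(G)\le\gamma'n+\sqrt{2\pi}\,g(G)$. The infimum of $g(G)$ over such covers is at most $\sqrt{2nd}$. Hence
\[
\Err_n\le\gamma'+4\sqrt{d/n},
\]
which is at most $\gamma$ once $n\ge16d/(\eta\gamma)^2$.

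\medskip\noindent\emph{Lower bound.}
Assume that $m=m(\gamma)$ is finite, and put $k=60m/\eta^2$. First let $S$ have length $n\ge k$, and set $\theta=k/n$. Lemma~\ref{lem:sym} gives $b_\theta(V_S)\le(1+\eta/3)\gamma n/2$. Apply Theorem~\ref{thm:main} with $\eta/3$ in place of $\eta$. Since $(1+\eta/3)^2\le1+\eta$, we obtain a cover $G$ of $V_S$ at radius $(1+\eta)\gamma n/2$ with
\begin{equation}\label{eq:final}
\frac{g(G)^2}n\le C\,\theta n\,\gamma^2\log\frac e\eta=C\,k\,\gamma^2\log\frac e\eta.
\end{equation}

If $n<k$, repeat each point of $S$ exactly $r$ times, where $rn\ge k$, and let $G'\subseteq\R^{rn}$ be the cover obtained for the longer sequence. Averaging each vector of $G'$ over the copies of each point gives a cover $G$ of $V_S$ at radius $(1+\eta)\gamma n/2$. Conditioning the Gaussian vector on its sums over these blocks shows that $\sqrt r\,g(G)\le g(G')$. So \eqref{eq:final} holds in this case too.

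Thus $\Gdim_{(1+\eta)\gamma}(\F)\le C\,m\,\gamma^2\eta^{-2}\log(e/\eta)$, as required.
\end{proof}

\end{document}
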